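# Global Convergence of KALE Descent for Targets on Low-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the KALE flow of Glaser, Arbel and Gretton for targets supported on a low-dimensional manifold. The flow was designed for this situation, but its convergence theorem rests on a hypothesis that fails when the source does not cover the target. We consider smooth positive densities on closed connected submanifolds of a flat torus, and two families of smooth Sobolev kernels with suitably chosen fixed parameters. The first is translation invariant and handles hypersurfaces at small regularization. The second is built from the target distribution and handles every codimension and every regularization. For both, we show that the KALE has no spurious second-order stationary point. Two results follow that make no assumption on the trajectory. With noise injection, KALE descent converges to the target from every source at rate $(\log^2 n/n)^{1/3}$. Without noise, the $N$-particle flow and its time discretization converge almost surely, and their limit has expected KALE of order $1/N$.

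## 1 Introduction

We want to move a source distribution $\mathbb P$ onto a target $\mathbb Q$ that is known through samples and is concentrated on a set of zero volume. The Kullback–Leibler (KL) divergence is then typically infinite. Glaser, Arbel and Gretton [1] proposed to follow instead the Wasserstein gradient flow of the KALE, a relaxation of the KL over a Reproducing Kernel Hilbert Space (RKHS). They observed that this flow recovers singular targets better than the flow of the Maximum Mean Discrepancy (MMD) [2].

Their global convergence theorem [1, Proposition 3] assumes that $\|\mathbb P_t-\mathbb Q\|_{\dot H^{-1}(\mathbb P_t)}$ stays bounded. This norm is infinite whenever $\operatorname{supp}\mathbb Q\not\subset\operatorname{supp}\mathbb P_t$, as one sees by testing with a bump function supported away from $\operatorname{supp}\mathbb P_t$. The theorem therefore says nothing about disjoint supports. Its counterpart for noise injection [1, Proposition 5] assumes a gradient dominance inequality at every iterate.

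In this paper we prove global convergence for singular targets without either hypothesis. In Section 2 we bound the KALE by the gradient and the negative curvature of its witness function, both integrated against the source. In Section 3 we apply this bound to the population flow. In Section 4 we obtain the two unconditional results, for particle descent and for noise injection. All proofs are in the appendix.

**Related work.** Stein et al. [3] extended the construction of the KALE flow to general $f$-divergences. The $\chi^2$ analogue [4] and Sobolev-regularized MMD flows [5] converge up to a residual term, under regularity conditions along the trajectory. The analyses of noise injection in [2, 6] assume gradient dominance.

Unconditional results are known for the singular Coulomb kernel [7, 8]. For smoother Sobolev kernels, Chizat et al. [8] prove local convergence to positive densities. The closest result to ours is that of Lin and Rigollet [9], who prove global convergence to the uniform measure on a closed manifold when the kernel commutes with the Laplacian. There the target fills the space in which the particles move. Their entropy identity amounts to integrating the Laplacian of the witness against the source. We use the same kind of test, but with a degenerate operator that does not commute with the kernel.

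Other guarantees rely on different dynamics: trainable weights [10], jumps [11], or Langevin noise annealed at a logarithmic rate [12]. Yamamoto et al. [13] show that a perturbed Wasserstein flow reaches second-order stationary points, which gives global convergence if the landscape is benign. Our main task is to prove such a property. To our knowledge, no earlier result gives unconditional convergence of KALE descent to a manifold target.

## 2 The landscape of the KALE for singular targets

**Notation.** We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$, or equivalently with periodic kernels on $\mathbb R^d$. Any compact submanifold of $\mathbb R^d$ fits in one cell after rescaling. For $j\in\mathbb Z$, the Sobolev space $H^j$ has inner product $\langle f,g\rangle_j=\int f(1-\Delta)^jg\,dx$ and norm $\|\cdot\|_j$. For a weight $w$ we write
$$\langle f,g\rangle_w=\int\nabla f\cdot\nabla g\;w\,dx,\qquad |f|_w^2=\langle f,f\rangle_w .$$
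The negative curvature of a function $h$ is $\omega_h(x)=\max\{0,-\lambda_{\min}(\nabla^2h(x))\}$.

**The KALE.** Given an RKHS $\mathcal H$ and $\lambda>0$, one sets $\mathrm{KALE}(\mathbb P\|\mathbb Q)=(1+\lambda)F(\mathbb P)$, where
$$F(\mathbb P)=\max_{h\in\mathcal H}\Big\{1+\int h\,d\mathbb P-\int e^h\,d\mathbb Q-\frac\lambda2\|h\|_{\mathcal H}^2\Big\}.\tag{1}$$
The maximizer $h_{\mathbb P}$ is the witness function.

**Assumption 1 (Target).** $M\subset\mathbb T$ is a smooth, compact, connected, embedded submanifold without boundary, of dimension $1\le m\le d-1$. The target $\mathbb Q$ has a smooth positive density with respect to the volume measure of $M$.

**Assumption 2 (Kernel).** For an integer $s>d/2+3$ and some $\delta>0$, the space $\mathcal H$ is $H^s$ with the norm
$$\|h\|_{\mathcal H}^2=\theta\int h^2\,d\mathbb Q+\int|\nabla h|^2\,w\,dx+\delta\|h\|_s^2,\tag{2}$$
in one of the following two cases.

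* **(A)** $m=d-1$, $\theta=0$ and $w\equiv1$.
* **(B)** $m$ is arbitrary, $\theta>0$ and $w=\kappa*\mathbb Q$. Here $\kappa$ is a fixed probability density on $\mathbb T$, smooth and positive away from $0$, and proportional to $|z|^{1/2-d}$ near $0$.

The norm (2) is equivalent to $\|\cdot\|_s$, and $H^s\subset C^3$. Both kernels are therefore universal on $\mathbb T$ and satisfy the boundedness and smoothness assumptions of [1].

In case (A) the kernel is the Green function of $-\Delta+\delta(1-\Delta)^s$. In case (B) the first two terms of (2) equal $\mathbb E[\theta h(X)^2+|\nabla h(X+\xi)|^2]$ for independent $X\sim\mathbb Q$ and $\xi\sim\kappa$. They can be estimated from samples without knowing $M$ or $m$. Norms of this type appear in [14, 15], and gradient penalties at perturbed data in [16].

**The KALE has no spurious stable point.** The following inequality underlies all our convergence results.

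**Theorem 1 (Landscape of the KALE).** *Under Assumptions 1 and 2, there are positive thresholds with the following property. Suppose that*

* *in case (A), $\lambda\le\lambda_0(\mathbb Q,s)$ and $\delta\le\delta_0(\mathbb Q,s,\lambda)$;*
* *in case (B), $\theta\ge\theta_0(\mathbb Q,s,\kappa)$ and $\delta\le\delta_0(\mathbb Q,s,\kappa)$, with $\lambda>0$ arbitrary.*

*Then there is a constant $C$ such that every probability measure $\mathbb P$ on $\mathbb T$ satisfies*
$$\mathrm{KALE}(\mathbb P\|\mathbb Q)\le C\int\big(|\nabla h_{\mathbb P}|+\omega_{h_{\mathbb P}}\big)\,d\mathbb P .\tag{3}$$

We call such parameters *admissible*, and keep them fixed. Unless stated otherwise, constants $c,C>0$ may depend on $\mathbb Q$, the kernel, $\lambda$ and the step size. They never depend on the source, the number of particles or the noise schedule.

The KALE is comparable to $\mathrm{MMD}^2$ (Appendix A). Thus $\mathbb Q$ is the only measure $\mathbb P$ with $\nabla h_{\mathbb P}=0$ and $\nabla^2h_{\mathbb P}\succeq0$ on its support, and convergence in KALE implies weak convergence.

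The main ingredient is a Stein operator for $\mathbb Q$ that is dissipative in the ambient RKHS, up to a term that lives on $M$. We write $\nabla_M$ for the tangential gradient.

**Lemma 1.** *There are an operator $L=A:\nabla^2+b\cdot\nabla$ with smooth coefficients and $A\succeq0$, and constants $C_1,C_2>0$, all depending only on $\mathbb Q,w,s$, such that for every $h\in H^{s+2}$:*

1. *$\int g\,Lh\,d\mathbb Q=-\int\nabla_Mg\cdot\nabla_Mh\,d\mathbb Q$ for all $g\in C^1$;*
2. *$\langle h,Lh\rangle_w\le-|h|_w^2+C_1\operatorname{Var}_{\mathbb Q}h$;*
3. *$\langle h,Lh\rangle_s\le-\|h\|_s^2+C_2|h|_w^2$, provided that $h$ vanishes at some point of $\mathbb T$.*

The first property forbids diffusion across $M$, so $L$ cannot be elliptic. We control the normal derivatives by a strong drift towards $M$ instead. Such a drift is dissipative for derivatives of order $j$ when $2j>d-m$. This holds for $j=s$, but for $j=1$ only on hypersurfaces. The singularity of $\kappa$ is chosen to restore the case $j=1$ in every codimension.

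The remaining variance term is absorbed by $\theta$ in case (B). In case (A) it is absorbed by the KL part of the objective, which is where the KALE differs from the MMD.

## 3 KALE Gradient Flow

The KALE flow [1, Proposition 2] is $\mathbb P_t=(Y_t)_\#\mathbb P_0$, where
$$\partial_tY_t(x)=-(1+\lambda)\nabla h_{\mathbb P_t}(Y_t(x)),\qquad Y_0(x)=x.\tag{4}$$
It cannot converge to $\mathbb Q$ from every source, because a Dirac mass remains a Dirac mass. For a source with a density, Theorem 1 implies that the particles cannot come to rest in a wrong configuration.

**Proposition 1.** *Let the parameters be admissible and let $\mathbb P_0$ be absolutely continuous. If $Y_t(x)$ has a limit as $t\to\infty$ for $\mathbb P_0$-almost every $x$, then $\mathbb P_t$ converges weakly to $\mathbb Q$.*

This statement is still conditional, although its condition places no restriction on the supports. The results of the next section need no such condition.

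## 4 KALE Particle Descent

### 4.1 Convergence without noise

Draw independent samples $X^{(1)},\dots,X^{(N)}\sim\mathbb Q$, with empirical measure $\widehat{\mathbb Q}$. In case (B), also draw independent $\xi^{(i)}\sim\kappa$, and let $\widehat{\mathbb W}$ be the empirical measure of the points $X^{(i)}+\xi^{(i)}$.

For $y\in\mathbb T^N$, let $\hat h_y$ be the maximizer in (1) for the source $\frac1N\sum_i\delta_{y^{(i)}}$, after replacing $\mathbb Q$ by $\widehat{\mathbb Q}$ in (1) and (2). In case (B) we also replace $w\,dx$ by $\widehat{\mathbb W}$. This is a finite-dimensional concave problem. KALE particle descent [1, Algorithm 1] and its continuous-time version are
$$Y^{(i)}_{n+1}=Y^{(i)}_n-\gamma(1+\lambda)\nabla\hat h_{Y_n}(Y^{(i)}_n),\qquad\quad\dot Y^{(i)}_t=-(1+\lambda)\nabla\hat h_{Y_t}(Y^{(i)}_t).\tag{5}$$

**Theorem 2 (Global convergence of particle descent).** *Let the parameters be admissible. There is $\gamma_0>0$, independent of $N$, such that the following holds for both dynamics in (5) when $0<\gamma\le\gamma_0$. Draw the $N$ initial particles independently from an absolutely continuous $\mathbb P_0$, and independently of the samples. Then all particles converge almost surely, and the empirical measure $\widehat{\mathbb P}_\infty$ of their limits satisfies*
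$$\mathbb E\,\mathrm{KALE}(\widehat{\mathbb P}_\infty\|\mathbb Q)\le\frac CN .$$

The error is measured against the true target. It has the same order as $\mathbb E\,\mathrm{KALE}(\widehat{\mathbb Q}\|\mathbb Q)$, the error of the sample itself. By comparison, the particle bound of [1, Proposition 4] grows exponentially with the number of iterations.

### 4.2 Exact convergence with noise injection

Noise injection [1, 2] evaluates the velocity at a perturbed point:
$$Y_{n+1}=Y_n-\gamma(1+\lambda)\nabla h_{\mathbb P_n}(Y_n+\beta_nU_n),\qquad\mathbb P_n=\operatorname{Law}(Y_n).\tag{6}$$
Here the $U_n$ are standard Gaussian vectors, independent of each other and of $Y_0$.

**Theorem 3 (Global convergence with noise injection).** *Let the parameters be admissible. There is $\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$. Let $0<\beta_n\le1/(n+1)$, and set $\ell_n=\max_{j\le n}\log(1/\beta_j)$. Then, for every probability measure $\mathbb P_0$ and every $n\ge2$,*
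$$\mathrm{KALE}(\mathbb P_n\|\mathbb Q)\le C\Big(\frac{\ell_n^2}{n}\Big)^{1/3}.$$

The schedule $\beta_n=1/(n+1)$ gives the rate $(\log^2n/n)^{1/3}$. There is no residual error, although the kernel, $\lambda$ and $\gamma$ stay fixed.

The noise is used only to leave unstable positions, so it may be extremely small: $\beta_n=e^{-n^{1/3}}/(n+1)$ still gives convergence. In particular, our schedules are square summable, whereas the argument of [1, 2] needs $\sum_n\beta_n^2=\infty$.

## 5 Discussion and further work

We have shown that KALE descent recovers manifold targets with no hypothesis on its trajectory. Several questions remain open. We have not removed the condition in Proposition 1 for the noise-free population flow. The rate in Theorem 3 is slower than the conditional rate $1/t$ of [1], and Theorem 2 gives no iteration count. Our thresholds come from a compactness argument and are not explicit. Finally, the proofs do not cover Gaussian kernels, non-periodic kernels on $\mathbb R^d$, or supports that are disconnected or have a boundary.

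# Appendix

Appendix A collects elementary facts about the witness function. Appendices B and C prove the static results, and Appendices D to F the convergence results. Three auxiliary lemmas, which use nothing from the other appendices, are proved in Appendix G.

Throughout, $r$ is the distance to $M$, and $\pi$ is the nearest-point projection, which is smooth on a tube $\{r\le r_0\}$. A vector field $V$ acts on functions by $Vf=V\cdot\nabla f$. We call it *tangent* if it is smooth and $V(x)\in T_xM$ for all $x\in M$. In that case $\operatorname{div}_{\mathbb Q}V$ is the smooth function on $M$ defined by $\int Vf\,d\mathbb Q=-\int f\operatorname{div}_{\mathbb Q}V\,d\mathbb Q$. By Assumption 1, $\mathbb Q$ satisfies a Poincaré inequality
$$\operatorname{Var}_{\mathbb Q}f\le C_P\int|\nabla_Mf|^2\,d\mathbb Q .$$

## A Mathematical Background

The witness $h=h_{\mathbb P}$ is characterized by
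$$\int\varphi\,d\mathbb P=\int\varphi e^h\,d\mathbb Q+\lambda\langle h,\varphi\rangle_{\mathcal H}\qquad\text{for all }\varphi\in H^s.\tag{7}$$
This has three consequences.

* Taking $\varphi=h$ and using $he^h\ge h$ gives $\lambda\|h\|_{\mathcal H}^2\le\int h\,d(\mathbb P-\mathbb Q)$. Hence $\|h\|_s\le C$, and so $\|h\|_{C^3}\le C$.
* Taking $\varphi=1$ gives $\int(e^h-1+\lambda\theta h)\,d\mathbb Q+\lambda\delta\int h\,dx=0$. Hence $h$ vanishes somewhere.
* The distribution $(1-\Delta)^sh$ is a finite measure plus the divergence of a finite vector measure. It lies in $H^{2-s}$, because $s-2>d/2+1$. Hence $h\in H^{s+2}$.

The objective in (1) is $\lambda$-strongly concave in $h$ and affine in $\mathbb P$. Therefore
$$\|h_{\mathbb P'}-h_{\mathbb P}\|_{\mathcal H}\le\frac{\mathrm{MMD}(\mathbb P,\mathbb P')}{\lambda},\qquad F(\mathbb P')\le F(\mathbb P)+\int h_{\mathbb P}\,d(\mathbb P'-\mathbb P)+\frac{\mathrm{MMD}^2(\mathbb P,\mathbb P')}{2\lambda}.\tag{8}$$
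Here $\mathrm{MMD}(\mathbb P,\mathbb P')=\sup_{\|\varphi\|_{\mathcal H}\le1}\int\varphi\,d(\mathbb P-\mathbb P')$. It is at most $C\,\mathbb E|Y-Y'|$ for any coupling $(Y,Y')$ of the two measures. All of the above also holds for the empirical problem of Section 4.1, with constants independent of $N$ and of the samples.

Finally, (7) gives $\mathrm{MMD}(\mathbb P,\mathbb Q)\le C\|h_{\mathbb P}\|_s$. Strong concavity gives $F(\mathbb P)\ge\frac\lambda2\|h_{\mathbb P}\|_{\mathcal H}^2$. Since $h_{\mathbb Q}=0$, (8) gives $F(\mathbb P)\le\mathrm{MMD}^2(\mathbb P,\mathbb Q)/(2\lambda)$. Thus
$$F(\mathbb P)\asymp\|h_{\mathbb P}\|_s^2\asymp\mathrm{MMD}^2(\mathbb P,\mathbb Q).\tag{9}$$

## B Proof of Lemma 1

We use the classical energy method for degenerate elliptic operators; see [17].

**Construction of $L$.** Let $\Pi$ be a smooth symmetric matrix field that equals the orthogonal projector onto $T_xM$ at each $x\in M$. Let $\sigma$ be a smooth function whose zero set is $M$. For $1\le i\le d$, put
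$$V_i=\Pi e_i,\qquad V_{d+i}=\sigma e_i .$$
These $2d$ fields are tangent, and they span $\mathbb R^d$ at every point outside $M$. Let $b_i$ be a smooth extension of $\operatorname{div}_{\mathbb Q}V_i$. Let $Z$ be a smooth field equal to $x-\pi(x)$ near $M$, so that $Z=0$ and $DZ=\mathrm{Id}-\Pi$ on $M$. Define
$$L=L_0-\Lambda Z+\zeta^2\Delta_w,\qquad L_0=\sum_{i=1}^{2d}(V_i^2+b_iV_i),\qquad\Delta_wh=w^{-1}\operatorname{div}(w\nabla h).$$
We will choose first the constant $\Lambda>0$, and then $\zeta\in C_c^\infty(\mathbb T\setminus M)$.

The coefficients of $L$ are smooth, and $A=\sum_iV_iV_i^\top+\zeta^2\mathrm{Id}\succeq0$. On $M$ only $V_1,\dots,V_d$ contribute, so
$$\int g\,Lh\,d\mathbb Q=-\sum_{i\le d}\int V_ig\,V_ih\,d\mathbb Q .$$
This is the first claim.

**Integration by parts.** Let $V$ be tangent. By Lemma 3,
$$\langle Vf,g\rangle_w+\langle f,Vg\rangle_w=\int\nabla f\cdot\Big(DV+DV^\top-\frac{\operatorname{div}(wV)}{w}\mathrm{Id}\Big)\nabla g\;w\,dx,\tag{10}$$
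and the matrix in parentheses is bounded. Since $\langle f,g\rangle_s=\sum_j\binom sj\int\nabla^jf\cdot\nabla^jg$, the Leibniz rule similarly gives
$$\langle Vf,g\rangle_s+\langle f,Vg\rangle_s=\sum_{\nu}\int\nabla\partial_\nu f\cdot\big(s(DV+DV^\top)-(\operatorname{div}V)\mathrm{Id}\big)\nabla\partial_\nu g\,dx+\text{l.o.t.}\tag{11}$$
Here $\nu$ runs over $\{1,\dots,d\}^{s-1}$. Each lower-order term pairs a derivative of order at most $s$ with one of order at most $s-1$. All coefficients are bounded and supported in $\operatorname{supp}V$.

For either of the two forms, with associated seminorm $|\cdot|$, it follows that
$$\langle h,V^2h\rangle\le-|Vh|^2+C|h|\,|Vh|.$$
Also $\langle h,b_iV_ih\rangle\le C|h|(|V_ih|+|h|)$. Hence there is $C_0>0$ such that, for both forms,
$$\langle h,L_0h\rangle\le-\frac12\sum_i|V_ih|^2+C_0|h|^2.\tag{12}$$

**The drift.** Take $V=Z$ and $f=g=h$ in (10) and (11), and divide by two. The matrices that appear are bounded. By Lemma 3, as $x$ approaches $M$ they approach, uniformly,
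$$(1-\tfrac\alpha2)\,\mathrm{Id}-\Pi\qquad\text{and}\qquad(s-\tfrac{d-m}2)\,\mathrm{Id}-s\Pi,$$
where $\alpha\in\{\frac12,1\}$. Both coefficients of $\mathrm{Id}$ are at least $\frac12$.

On $M$ we have $v\cdot\Pi v=\sum_{i\le d}(V_i\cdot v)^2$. Outside any neighbourhood of $M$, the $V_i$ span $\mathbb R^d$ uniformly. So each of the two matrices $B(x)$ satisfies
$$v\cdot B(x)v\ge\tfrac13|v|^2-C\sum_i(V_i(x)\cdot v)^2\qquad(x\notin M,\ v\in\mathbb R^d).$$
The commutator of $V_i$ and $\partial_\nu$ has order $s-1$. We obtain
$$\langle h,Zh\rangle_w\ge\tfrac14|h|_w^2-C\sum_i\|V_ih\|_{L^2(w)}^2,\qquad\langle h,Zh\rangle_s\ge\tfrac14\|h\|_s^2-C\,\mathcal R(h),\tag{13}$$
where $\mathcal R(h)=\sum_i\|V_ih\|_{s-1}^2+\|h\|_{s-1}^2$. Fix $\Lambda=4(C_0+2)$.

**The second claim.** Both sides are unchanged when a constant is added to $h$, so assume $\int h\,d\mathbb Q=0$. By Lemma 3,
$$\|V_ih\|_{L^2(w)}^2=-\int h\,\big(wV_i^2h+V_ih\operatorname{div}(wV_i)\big)\,dx\le C\|h\|_{L^2(w)}\big(|V_ih|_w+|h|_w\big).$$
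Moreover $\langle h,\zeta^2\Delta_wh\rangle_w=-\|\zeta\Delta_wh\|_{L^2(w)}^2$. Combining these with (12), (13) and Young's inequality gives
$$\langle h,Lh\rangle_w\le-\tfrac32|h|_w^2+C'\|h\|_{L^2(w)}^2-\|\zeta\Delta_wh\|_{L^2(w)}^2,$$
where $C'$ does not depend on $\zeta$. The claim follows on taking the $\zeta$ and $C_1$ that Lemma 4 provides for this $C'$.

**The third claim.** Write $\zeta^2\Delta_w=\sum_l(\zeta\partial_l)^2+V_0$, where $V_0$ is a smooth field supported in $\operatorname{supp}\zeta$. Apply (11) to these fields. Since $\partial_lh=\sigma^{-1}V_{d+l}h$ near $\operatorname{supp}\zeta$, we get
$$\langle h,\zeta^2\Delta_wh\rangle_s\le C\sum_{j\le s}\int_{\operatorname{supp}\zeta}|\nabla^jh|^2\,dx\le C\,\mathcal R(h).$$
Together with (12) and (13), this gives
$$\langle h,Lh\rangle_s\le-\tfrac12\sum_i\|V_ih\|_s^2-2\|h\|_s^2+C\,\mathcal R(h)\le-\tfrac32\|h\|_s^2+C\|h\|_0^2 .$$
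The last step uses $\|f\|_{s-1}\le\epsilon\|f\|_s+C_\epsilon\|f\|_0$, first for $f=V_ih$ and then for $f=h$.

If $h$ vanishes somewhere, then $\|h\|_0\le C\|\nabla h\|_\infty\le\epsilon\|h\|_s+C_\epsilon\|\nabla h\|_0$. The claim follows because $w$ is bounded below. ∎

## C Proof of Theorem 1

To cover the empirical problem as well, we allow an error in (7). Let $\mathbb P$ be a probability measure, let $h\in H^{s+2}$ vanish somewhere, and suppose that for some $\varepsilon\ge0$,
$$\Big|\int\varphi\,d\mathbb P-\int\varphi e^h\,d\mathbb Q-\lambda\langle h,\varphi\rangle_{\mathcal H}\Big|\le\varepsilon\|\varphi\|_{s-2}\qquad\text{for all }\varphi\in H^s.\tag{14}$$
We will show that
$$\|h\|_s^2\le C\int(|\nabla h|+\omega_h)\,d\mathbb P+C\varepsilon^2.\tag{15}$$
By Appendix A, Theorem 1 is the case $h=h_{\mathbb P}$ and $\varepsilon=0$.

Put $R=\|h\|_{\mathcal H}$ and $\mathcal I=\int e^h|\nabla_Mh|^2\,d\mathbb Q$. We may assume that
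$$\varepsilon<\tfrac12\lambda\sqrt\delta\,R,\tag{16}$$
since otherwise (15) is immediate. Case (A) needs one more estimate.

**Lemma 2.** *In case (A), if $\lambda\le\lambda_0(\mathbb Q,s)$ and $\delta\le\delta_0(\mathbb Q,s,\lambda)$, then (14) and (16) imply*
$$\lambda C_1\operatorname{Var}_{\mathbb Q}h\le\mathcal I+\tfrac14\lambda R^2 .$$

**Proof of (15).** Require $\delta_0\le1/(2C_2)$, and set $\theta_0=C_1C_P$. By Lemma 1,
$$\langle h,Lh\rangle_{\mathcal H}\le-\tfrac12\big(|h|_w^2+\delta\|h\|_s^2\big)+C_1\operatorname{Var}_{\mathbb Q}h-\theta\int|\nabla_Mh|^2\,d\mathbb Q .$$
Using Lemma 2 in case (A) and the Poincaré inequality in case (B), we find
$$\mathcal I-\lambda\langle h,Lh\rangle_{\mathcal H}\ge\tfrac14\lambda\delta\|h\|_s^2 .$$
Take $\varphi=Lh\in H^s$ in (14). Since $\int e^hLh\,d\mathbb Q=-\mathcal I$, this gives
$$\tfrac14\lambda\delta\|h\|_s^2\le-\int Lh\,d\mathbb P+C\varepsilon\|h\|_s .$$
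Because $A\succeq0$, we have $-Lh\le C(|\nabla h|+\omega_h)$ pointwise. Young's inequality now yields (15). ∎

**Proof of Lemma 2.** The difficulty is that $\mathcal I$ gives little control where $h$ is very negative. There we use the positivity of $\mathbb P$. In this proof $\lambda,\delta\le1$, and constants do not depend on $\lambda$ or $\delta$.

Since $M$ is a hypersurface, the trace theorem gives, for some $p>2$,
$$\Big\|f-\int f\,dx\Big\|_{L^p(\mathbb Q)}\le C\|\nabla f\|_0,\qquad\|f\|_{L^2(\mathbb Q)}^2\le C\|f\|_0\|f\|_1.\tag{17}$$
Suppose that the conclusion fails. Then $\operatorname{Var}_{\mathbb Q}h\ge R^2/(4C_1)$ and, by (17), $\mathcal I\le C\lambda R^2$.

There are a constant $\eta>0$ and a level $t\in\mathbb R$ such that
$$\mathbb Q(h\le t)\ge\eta,\qquad\mathbb Q(h\ge t+3\eta R)\ge\eta.\tag{18}$$
Indeed, let $t$ be an $\eta$-quantile of $h$. If the second inequality failed, then $h\in[t,t+3\eta R]$ outside a set of measure at most $2\eta$. Hölder's inequality and (17) would give
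$$\operatorname{Var}_{\mathbb Q}h=\tfrac12\iint(h(x)-h(y))^2\,d\mathbb Q\,d\mathbb Q\le C(\eta^2+\eta^{1-2/p})R^2,$$
which is false for a small enough constant $\eta$.

Taking $\varphi=1$ in (14) and using (16) gives
$$\Big|\int e^h\,d\mathbb Q-1\Big|\le2\lambda\sqrt\delta\,R.\tag{19}$$

*Case $R\le\lambda^{-1/4}$.* Let $u=e^{h/2}$. Then $\operatorname{Var}_{\mathbb Q}u\le C\mathcal I\le C\lambda R^2$. For small $\lambda$, this and (19) show that the mean $\bar u$ is at least $\frac12$. By Chebyshev's inequality, $|u-\bar u|\le\lambda^{1/3}R\le\frac14$ outside a set of measure $C\lambda^{1/3}$. Outside that set, $|h-2\log\bar u|\le8\lambda^{1/3}R$. This contradicts (18) for small $\lambda$.

*Case $R>\lambda^{-1/4}$.* Taking $\varphi=h$ in (14) gives
$$\lambda R^2\le C\delta^{-1/2}R+1+\tfrac12\lambda R^2 .$$
Hence $\lambda\sqrt\delta R\le C$, and $\int e^hd\mathbb Q\le C$ by (19). For small $\lambda$, Markov's inequality gives $\mathbb Q(h\ge\eta R)<\eta$. So (18) forces $t+\eta R\le-\eta R$.

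Let $\psi$ equal $1$ on $(-\infty,t]$, equal $0$ on $[t+\eta R,\infty)$, and be affine in between. Then
$$\psi(h)e^h\le e^{-\eta R},\qquad\operatorname{Var}_{\mathbb Q}\psi(h)\ge\eta^2 .$$
Let $J_\rho$ be convolution with an even, smooth, nonnegative mollifier at scale $\rho$. Put $g=\psi(J_\rho h)$ and $\varphi=J_\rho g$. Then $0\le\varphi\le1$, $\|\varphi\|_s\le C_\rho$ and $\|\nabla g\|_0\le1/\eta$.

By (17), $\|f-J_\rho f\|_{L^2(\mathbb Q)}\le C\sqrt\rho\,\|\nabla f\|_0$. Applying this to $h$ and to $g$ gives
$$\|g-\psi(h)\|_{L^2(\mathbb Q)}+\|\varphi-\psi(h)\|_{L^2(\mathbb Q)}\le C\sqrt\rho.\tag{20}$$
For small $\rho$ it follows that $\|\nabla g\|_0^2\ge c\operatorname{Var}_{\mathbb Q}g\ge c$. Therefore
$$-\int\nabla h\cdot\nabla\varphi\,dx=-\int\nabla J_\rho h\cdot\nabla g\,dx=\eta R\,\|\nabla g\|_0^2\ge cR .$$
Insert $\varphi$ in (14). Since $\int\varphi\,d\mathbb P\ge0$, we obtain
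$$c\lambda R\le\int\varphi e^h\,d\mathbb Q+C_\rho\lambda\sqrt\delta\,R .$$

By Cauchy–Schwarz, $\int|\nabla_Me^h|\,d\mathbb Q\le C\sqrt{\mathcal I}\le CR$. The Sobolev embedding of $W^{1,1}(M)$ then gives $\|e^h\|_{L^{(m+1)/m}(\mathbb Q)}\le CR$. By (20) and $|\varphi-\psi(h)|\le1$, we have $\|\varphi-\psi(h)\|_{L^{m+1}(\mathbb Q)}\le C\rho^{1/(m+1)}$. Thus
$$\int\varphi e^h\,d\mathbb Q\le e^{-\eta R}+C\rho^{1/(m+1)}R .$$
Dividing by $\lambda R$ and using $R>\lambda^{-1/4}\ge1$, we arrive at
$$c\le\lambda^{-1}e^{-\eta\lambda^{-1/4}}+C\lambda^{-1}\rho^{1/(m+1)}+C_\rho\sqrt\delta .$$
For all small $\lambda$, the first term is below $c/3$. Given $\lambda$, choose $\rho$ and then $\delta_0$ so that each of the other two is below $c/3$. This is a contradiction. ∎

## D Proof of Proposition 1

By hypothesis, $\mathbb P_t$ converges weakly to $\mathbb P_\infty=(Y_\infty)_\#\mathbb P_0$. By (8), $h_{\mathbb P_t}\to h:=h_{\mathbb P_\infty}$ in $C^3$. The velocity of a convergent trajectory then has a limit, which must be zero. So $\nabla h=0$ holds $\mathbb P_\infty$-almost everywhere.

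Let $x_*$ be a point with $\omega:=\omega_h(x_*)>0$, and put $H=\nabla^2h(x_*)$. Choose a small closed ball $B$ around $x_*$ and a time $t_0$ such that $\|\nabla^2h_{\mathbb P_t}-H\|\le\omega/(8d)$ on $B$ for $t\ge t_0$. For an integer $t_1\ge t_0$, let $\Gamma$ be the closed set of positions at time $t_1$ of the trajectories that stay in $B$ from then on.

The difference $z$ of two such trajectories solves $\dot z=-(1+\lambda)H_tz$, where $\|H_t-H\|\le\omega/(8d)$. Apply Lemma 5 to the Euler approximations of this linear equation and pass to the limit. If $z_{t_1}$ were a nonzero element of $E^+$, then $|z_t|$ would grow exponentially, which is impossible. Each translate of $E^+$ therefore meets $\Gamma$ at most once, and $\Gamma$ is Lebesgue null by Fubini's theorem.

The map $Y_{t_1}$ is bi-Lipschitz, so $\mathbb P_0(Y_{t_1}\in\Gamma)=0$. The interiors of countably many such balls cover $\{\omega_h>0\}$. Hence $\omega_h=0$ holds $\mathbb P_\infty$-almost everywhere, and Theorem 1 gives $\mathbb P_\infty=\mathbb Q$. ∎

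## E Proof of Theorem 2

We use two published results.

* **Kurdyka–Łojasiewicz inequality** [19, 20]. Let $\Phi$ be $C^1$ near $y_*$ and definable there in an o-minimal structure. Then there is a continuous, concave, increasing $\phi:[0,a)\to[0,\infty)$, of class $C^1$ on $(0,a)$ and with $\phi(0)=0$, such that $\phi'(\Phi(y)-\Phi(y_*))\,|\nabla\Phi(y)|\ge1$ for all $y$ near $y_*$ with $\Phi(y)>\Phi(y_*)$. The structure $\mathbb R_{\mathrm{an},\exp}$, generated by the exponential and the restricted analytic functions, is o-minimal [18].
* **Avoidance of unstable fixed points** [21]. Let $G$ be a $C^1$ self-map of a manifold with everywhere invertible differential. Then the set of points whose iterates converge to a fixed point at which $DG$ has an eigenvalue of modulus greater than $1$ is null.

Condition on the samples and put $\tau=\gamma(1+\lambda)$. Let $\Phi(y)$ be $N$ times the value of the empirical version of (1).

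**Derivatives of $\Phi$.** The map $x\mapsto\delta_x$ is $C^2$ with values in $H^{-s}$. By the implicit function theorem, $y\mapsto\hat h_y$ is $C^1$ with values in $H^s$. By the envelope theorem, $\nabla_i\Phi(y)=\nabla\hat h_y(y^{(i)})$. So $\Phi$ is $C^2$, and (5) consists of gradient descent and gradient flow for $\Phi$.

By (8), the derivative of $\hat h_y$ in a direction $v$ has norm at most $\frac CN\sum_i|v_i|$. Hence
$$\Big|v\cdot\nabla^2\Phi(y)v-\sum_iv_i\cdot\nabla^2\hat h_y(y^{(i)})v_i\Big|\le\frac CN\Big(\sum_i|v_i|\Big)^2.\tag{21}$$
In particular $\|\nabla^2\Phi\|\le C$ uniformly in $N$. Choose $\gamma_0$ so that $\tau\|\nabla^2\Phi\|\le\frac12$.

**Definability.** Let $K(x-x')$ be the reproducing kernel of $\|\cdot\|_{\mathcal H}$ in case (A), and of $\|\cdot\|_s$ in case (B). It is the periodic Green function of $p(-\Delta)$, for a polynomial $p$ of degree $s$ that is positive on $[0,\infty)$.

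By analytic elliptic regularity, $K$ is analytic outside $\mathbb Z^d$. Near $0$, it differs by an analytic function from the radial fundamental solution of $p(-\Delta)$ on $\mathbb R^d$. The latter solves an ordinary differential equation in $|x|$ with a regular singular point at $0$ and integer exponents. By Frobenius' theorem, it is a finite sum of terms $|x|^j(\log|x|)^lf(|x|)$ with $j,l$ integers and $f$ analytic. Thus $K$ and its derivatives of order at most two are definable in $\mathbb R_{\mathrm{an},\exp}$ on bounded boxes.

By the representer theorem, the maximum defining $\Phi(y)$ may be taken over linear combinations of the functions $K(\cdot-y^{(i)})$, $K(\cdot-X^{(i)})$ and, in case (B), $\partial_lK(\cdot-X^{(i)}-\xi^{(i)})$. The objective is a definable function of $y$ and of the finitely many coefficients. Hence $\Phi$ is definable on bounded boxes.

**Convergence.** We apply Łojasiewicz's finite-length argument. Let $y_*$ be a cluster point of $(Y_n)$ in $\mathbb T^N$, and let $a_n=\Phi(Y_n)-\Phi(y_*)$. Since $a_n-a_{n+1}\ge\frac\tau2|\nabla\Phi(Y_n)|^2$, the sequence $a_n$ decreases to $0$. If it reaches $0$, the iterates are constant from then on. Otherwise, whenever $Y_n$ is near $y_*$, concavity of $\phi$ gives
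$$|Y_{n+1}-Y_n|\le2\big(\phi(a_n)-\phi(a_{n+1})\big).$$
Start from an index at which both $|Y_n-y_*|$ and $\phi(a_n)$ are small. By induction the sequence stays near $y_*$ and has finite length, so it converges. In continuous time, the same argument applies with $|\dot Y_t|\le-\frac d{dt}\phi(a_t)$.

Now apply the avoidance theorem to $G=\mathrm{id}-\tau\nabla\Phi$, or to the time-one map of the flow. The initial configuration has a density. So, almost surely, $\nabla\Phi(y_*)=0$ and $\nabla^2\Phi(y_*)\succeq0$. Let $h=\hat h_{y_*}$. Taking $v$ in (21) with a single nonzero block, we find
$$\nabla h(y_*^{(i)})=0,\qquad\omega_h(y_*^{(i)})\le C/N\qquad(1\le i\le N).$$

**Accuracy of the limit.** By Appendix A, $h$ lies in $H^{s+2}$, vanishes somewhere, and satisfies $\|h\|_s\le C$. By its optimality condition, the expression inside the absolute value in (14), with $\mathbb P=\widehat{\mathbb P}_\infty$, equals
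$$\int\varphi\,(e^h+\lambda\theta h)\,d(\widehat{\mathbb Q}-\mathbb Q)+\lambda\int\nabla h\cdot\nabla\varphi\;(d\widehat{\mathbb W}-w\,dx).$$
Here and below, the term involving $\widehat{\mathbb W}$ is absent in case (A). Since $s-3>d/2$, the space $H^{s-3}$ is a Banach algebra. So (14) holds with
$$\varepsilon=C\big(\|\widehat{\mathbb Q}-\mathbb Q\|_{3-s}+\|\widehat{\mathbb W}-w\|_{3-s}\big).$$
Each of the two differences is an average of $N$ independent, centred, bounded elements of the Hilbert space $H^{3-s}$. Therefore $\mathbb E\,\varepsilon^2\le C/N$.

Now (15) gives $\|h\|_s^2\le C(N^{-1}+\varepsilon^2)$, and (14) gives $\mathrm{MMD}(\widehat{\mathbb P}_\infty,\mathbb Q)\le C(\|h\|_s+\varepsilon)$. We conclude by (9). ∎

## F Proof of Theorem 3

Lift (6) to $\mathbb R^d$. Write $\tau=\gamma(1+\lambda)$, $h_n=h_{\mathbb P_n}$, $F_n=F(\mathbb P_n)$ and $G_n=\nabla h_n(Y_n+\beta_nU_n)$. The functions $h_n$ are deterministic and uniformly bounded in $C^3$. We take $\gamma_0$ small enough that $\tau\|\nabla^2h_n\|_\infty\le1$.

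**Step 1: descent.** By (8) and Taylor's formula,
$$F_{n+1}\le F_n-\tau\,\mathbb E[\nabla h_n(Y_n)\cdot G_n]+C\tau^2\,\mathbb E|G_n|^2,$$
with $C$ independent of $\tau$. Use $2a\cdot b=|a|^2+|b|^2-|a-b|^2$ and $\mathbb E|G_n-\nabla h_n(Y_n)|^2\le C\beta_n^2$. For small $\gamma_0$, the quantity $\mathcal E_n=F_n+C\sum_{i\ge n}\beta_i^2$ then satisfies
$$\mathcal E_n-\mathcal E_{n+1}\ge\frac\tau4\,\mathbb E\big[|\nabla h_n(Y_n)|^2+|G_n|^2\big],\qquad0\le\mathcal E_n-F_n\le\frac C{n+1}.\tag{22}$$

**Step 2: negative curvature forces motion.** We adapt the two-trajectory argument of Jin et al. [22]. We claim that there are constants $c_3,C_3>0$ with the following property. Let $0<\epsilon\le1$, and let $j,T$ be integers such that
$$j\ge\frac{C_3}{\epsilon^2},\qquad T\ge\frac{C_3}{\epsilon}\Big(1+\log\frac1{\beta_j}\Big),\qquad\max_{j\le i<j+T}\|\nabla^2h_i-\nabla^2h_j\|_\infty\le c_3\epsilon.\tag{23}$$
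Then the path length $S=\tau\sum_{j\le i<j+T}|G_i|$ satisfies
$$\mathbb E\,\omega_{h_j}(Y_j)\le\epsilon+C\,\mathbb ES.\tag{24}$$

To prove this, condition on $Y_j=x$, where $\omega:=\omega_{h_j}(x)\ge\epsilon$. Let $H=\nabla^2h_j(x)$, and let $v$ be a unit vector with $Hv=-\omega v$. Take $c_3=1/(16d)$, and $\varrho=c\,\omega$ with $c$ a small constant. Then $\|\nabla^2h_i-H\|\le\omega/(8d)$ on the closed ball $B(x,2\varrho)$ for all $j\le i<j+T$.

Let $\mathcal G$ be the event that $S\le\varrho$ and that $\beta_i|U_i|\le\varrho$ for all these $i$. On $\mathcal G$, every gradient in the block is evaluated inside $B(x,2\varrho)$.

Fix all the noise except the scalar $u=v\cdot U_j$. Suppose that $\mathcal G$ occurs for two values $u$ and $u'$, and let $z_i$ be the difference of the two trajectories. By the mean value formula,
$$z_{j+1}=-\tau\beta_j(u-u')H_jv,\qquad z_{i+1}=(\mathrm{Id}-\tau H_i)z_i\quad(j<i<j+T),$$
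where $\|H_i-H\|\le\omega/(8d)$. In the notation of Lemma 5, $z_{j+1}$ lies in the cone $\mathcal C$, and $|z_{j+1}^+|\ge\frac12\tau\beta_j\omega|u-u'|$. That lemma gives
$$2c\,\omega\ge|z_{j+T}|\ge\tfrac12\tau\beta_j\,\omega\,|u-u'|\,(1+\tau\epsilon/2)^{T-1}.$$
For $C_3$ large, this forces $|u-u'|\le\frac12$. The standard Gaussian density is below $\frac12$, so $\mathcal G$ has conditional probability at most $\frac14$.

By Markov's inequality, the probability that some $\beta_i|U_i|$ exceeds $\varrho$ is at most $d/(j\varrho^2)$. This is also at most $\frac14$ for $C_3$ large. Hence $S>c\,\omega$ with conditional probability at least $\frac12$, which proves (24).

**Step 3: progress over one block.** Assume the first two conditions in (23), and put $D=\mathcal E_j-\mathcal E_{j+T}$. By (22), Cauchy–Schwarz and (8),
$$\mathbb E|\nabla h_j(Y_j)|+\mathbb ES+\max_{j\le i<j+T}\|h_i-h_j\|_s\le C\sqrt{TD}.$$
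If $TD\le c_4\epsilon^2$ for a small enough constant $c_4$, then the third condition in (23) holds. In that case (24) and Theorem 1 give $F_j\le C_4\epsilon$. Thus
$$F_j>C_4\epsilon\quad\Longrightarrow\quad\mathcal E_j-\mathcal E_{j+T}>c_4\epsilon^2/T.\tag{25}$$
Since $\mathcal E_0$ is uniformly bounded, we may take $C_4\ge\mathcal E_0$.

**Step 4: the rate.** Fix $n\ge2$, so that $\ell_n\ge1$. We may assume $\mathcal E_n\ge C_5(\ell_n^2/n)^{1/3}$ for a large constant $C_5$, since otherwise we are done. By (22), $F_j\ge\mathcal E_j/2$ for $n/2\le j\le n$.

For $a=2^k\mathcal E_n$ with $k\ge0$, let $J_a$ be the set of indices $j\in[n/2,n]$ with $a\le\mathcal E_j<2a$. It is an interval, because $\mathcal E_j$ is nonincreasing. If it is nonempty, put
$$\epsilon=\frac a{3C_4}\le1,\qquad T=\Big\lceil\frac{2C_3\ell_n}{\epsilon}\Big\rceil .$$
For $C_5$ large, the first two conditions in (23) hold at every $j\in J_a$. Moreover $F_j\ge a/2>C_4\epsilon$ there.

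By (25), each block of $T$ steps within $J_a$ lowers $\mathcal E$ by more than $c_4\epsilon^2/T$. The total decrease within $J_a$ is less than $a$. Therefore
$$|J_a|\le T\Big(1+\frac{aT}{c_4\epsilon^2}\Big)\le\frac{C\ell_n^2}{a^3}.$$
Summing over $k$ gives $n/2\le C\ell_n^2/\mathcal E_n^3$. Since $F_n\le\mathcal E_n$, the theorem follows. ∎

## G Auxiliary Lemmas

Set $\alpha=1$ in case (A) and $\alpha=\frac12$ in case (B).

**Lemma 3 (The weight).** *The weight $w$ is smooth outside $M$, and $w\asymp r^{\alpha-(d-m)}$. Every tangent field $V$ satisfies $|\operatorname{div}(wV)|\le C_Vw$ outside $M$, and*
$$\int(Vf)\,w\,dx=-\int_{\mathbb T\setminus M}f\operatorname{div}(wV)\,dx\qquad(f\in C^1).$$
*For $Z(x)=x-\pi(x)$, the ratio $\operatorname{div}(wZ)/w$ tends to $\alpha$ uniformly as $r\to0$.*

*Proof.* On $M$ we have $\operatorname{div}Z=d-m$, so case (A) is immediate. Consider case (B).

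For $x$ in the tube and $y\in M$, we have $|x-y|\asymp r(x)+|\pi(x)-y|$. Small balls of radius $t$ centred on $M$ have $\mathbb Q$-measure $\asymp t^m$. Since $\alpha<d-m$,
$$w\asymp\int_0^1(r+t)^{\alpha-d}\,t^{m-1}\,dt\asymp r^{\alpha-(d-m)}.$$
For $x\notin M$, $v\in\mathbb R^d$ and any tangent field $V$, integration by parts on $M$ gives
$$v\cdot\nabla w(x)=\int(v-V(y))\cdot\nabla\kappa(x-y)\,d\mathbb Q(y)+\int\kappa(x-y)\operatorname{div}_{\mathbb Q}V(y)\,d\mathbb Q(y).\tag{26}$$
Take $v=V(x)$, and use $|z|\,|\nabla\kappa(z)|\le C\kappa(z)$. This gives $|Vw|\le Cw$, and hence the bound on $\operatorname{div}(wV)$. Tangency also gives $|V\cdot\nabla r|\le Cr$. The flux of $fwV$ through $\{r=\rho\}$ is thus $O(\rho^\alpha)$, which justifies the integration by parts formula.

For the last statement, let $p=\pi(x)$. In (26), take $v=x-p$ and $V(y)=\Pi(y)(y-p)$, cut off outside a ball of fixed radius around $p$. Here $\Pi(y)$ is the projector onto $T_yM$. Uniformly for $y\in M$ near $p$,
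$$V(y)=y-p+O(|y-p|^2),\qquad\operatorname{div}_{\mathbb Q}V(y)=m+O(|y-p|).$$
Also $|y-p|\le2|x-y|$, and $z\cdot\nabla\kappa(z)=(\alpha-d)\kappa(z)$ near $0$. Hence
$$Zw(x)=(\alpha-d+m)\,w(x)+O\Big(\int|x-y|\,\kappa(x-y)\,d\mathbb Q(y)\Big).$$
For each $t>0$, the last integral is at most $tw(x)+C_t$. It is therefore $o(w)$, because $w\to\infty$ as $r\to0$. Adding $w\operatorname{div}Z$ finishes the proof. ∎

**Lemma 4 (Compactness).** *For every $C'>0$ there are $\zeta\in C_c^\infty(\mathbb T\setminus M)$ and $C_1>0$ such that all $h\in C^2$ satisfy*
$$C'\|h\|_{L^2(w)}^2\le\tfrac12|h|_w^2+\|\zeta\Delta_wh\|_{L^2(w)}^2+C_1\int h^2\,d\mathbb Q,$$
*where $\Delta_wh=w^{-1}\operatorname{div}(w\nabla h)$.*

*Proof.* Write points of the tube as $y+tv$, with $y\in M$, $v$ a unit normal vector and $0<t<r_0$. By Lemma 3, $w\,dx$ is comparable to $t^{\alpha-1}dt\,dv\,d\mathbb Q(y)$. Apply Hardy's inequality
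$$\int_0^{r_0}|u(t)-u(0)|^2\,t^{\alpha-3}\,dt\le\frac4{(2-\alpha)^2}\int_0^{r_0}|u'(t)|^2\,t^{\alpha-1}\,dt$$
on each normal ray. This gives the first of the following two bounds, and the second is immediate:
$$\int_{r<r_0}\frac{(h-h\circ\pi)^2}{r^2}\,w\,dx\le C|h|_w^2,\qquad\int_{r<r_0}(h\circ\pi)^2\,w\,dx\le C\int h^2\,d\mathbb Q.\tag{27}$$

Suppose that the lemma is false. For each $k$, take $C_1=k$ and some $\zeta$ equal to $k$ on $\{r\ge1/k\}$. We obtain functions $h_k$ with
$$\|h_k\|_{L^2(w)}=1,\qquad|h_k|_w^2\le2C',\qquad\int h_k^2\,d\mathbb Q\to0,\qquad\Delta_wh_k\to0\ \text{ in }L^2_{\rm loc}(\mathbb T\setminus M).$$
By Rellich's theorem, a subsequence converges to some $h$ weakly in $H^1_{\rm loc}(\mathbb T\setminus M)$, strongly in $L^2_{\rm loc}(\mathbb T\setminus M)$, and almost everywhere. The limit satisfies $\Delta_wh=0$ outside $M$.

By (27), $\int_{r<\rho}h_k^2w\le C\rho^2+o(1)$. So the mass of $h_k$ does not concentrate on $M$, and $h\ne0$. Along a further subsequence, $h_k\circ\pi\to0$ almost everywhere. Then (27) and Fatou's lemma give $\int h^2r^{-2}w<\infty$.

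Let $\chi$ be a cutoff equal to $0$ on $\{r\le\rho\}$ and to $1$ on $\{r\ge2\rho\}$, with $|\nabla\chi|\le C/\rho$. Testing $\Delta_wh=0$ against $\chi^2h$ gives
$$\int\chi^2|\nabla h|^2w\le4\int h^2|\nabla\chi|^2w\le C\int_{r<2\rho}h^2r^{-2}w\longrightarrow0\qquad(\rho\to0).$$
So $h$ is constant on each component of $\mathbb T\setminus M$. Each component contains a nonempty open family of normal rays, on which $\int r^{-2}w=\infty$. All the constants therefore vanish, which contradicts $h\ne0$. ∎

The last lemma is a quantitative form of the usual unstable cone condition.

**Lemma 5 (Unstable cone).** *Let $H$ be a symmetric $d\times d$ matrix with smallest eigenvalue $-\omega<0$. There is an orthogonal splitting $\mathbb R^d=E^+\oplus E^-$, with $\ker(H+\omega\,\mathrm{Id})\subset E^+$, such that the cone $\mathcal C=\{z:|z^-|\le|z^+|\}$ has the following property. If $\tau>0$, $\tau\|H\|\le1$, $\|H'-H\|\le\omega/(8d)$ and $z\in\mathcal C$, then $\tilde z=(\mathrm{Id}-\tau H')z$ lies in $\mathcal C$, and*
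$$|\tilde z^+|\ge(1+\tau\omega/2)\,|z^+| .$$

*Proof.* Divide $(-\omega,-\omega/2)$ into $d$ open intervals of length $g=\omega/(2d)$. Together they contain at most $d-1$ eigenvalues. So one of them, say $(-a,-a+g)$, contains none, and $a\ge\omega/2+g$. Let $E^+$ be spanned by the eigenvectors with eigenvalue at most $-a$.

For $z\in\mathcal C$ we have $|(H'-H)z|\le\frac g4|z|\le\frac g2|z^+|$. Hence
$$|\tilde z^+|\ge\big(1+\tau a-\tfrac{\tau g}2\big)|z^+|,\qquad|\tilde z^-|\le(1+\tau a-\tau g)|z^-|+\tfrac{\tau g}2|z^+|\le\big(1+\tau a-\tfrac{\tau g}2\big)|z^+| .$$
Both claims follow. ∎
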